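# BENIGN MISFITTING BEYOND ONE LEARNING RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In noiseless spiked Gaussian regression, strong directions unrelated to the label can stop every constant-rate pass of stochastic gradient descent (SGD) from reaching the accurate, misfitting predictors in the training span. We determine when varying the rate removes this obstruction, for spectra whose strong spikes come in polynomially large groups. A schedule lowers the order of the required sample size only at *cliffs*, where one spike outweighs everything weaker, nuisance included, by more than a logarithmic factor. The sample threshold is the constant-rate threshold divided by the heights of the cliffs. A deterministic nested schedule attains it. The matching lower bound holds in probability, for rates of any size and sign chosen from earlier examples. For the known hard family, the best limiting risk over all these schedules is exactly $e^{-4}/2$. A new pair of families shows that *strengthening* irrelevant spikes can make an unlearnable problem learnable, although not by any schedule that warms up and then decays.

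## 1 WHY THE SCHEDULE MATTERS

If one pass of SGD fails at every learning rate, can it succeed by changing the rate as it goes? The question takes a particular form under benign misfitting, where every accurate predictor in the training span fits the training data worse than the zero predictor does (Ranade & Sahai, 2026). Driving down the training loss cannot produce such a predictor. One pass with large steps sometimes can, but the error it writes into the many low-variance nuisance directions remains when the pass ends.

Anonymous (2026), cited below as BM, settled the case of constant rates. Suppose there are $p$ spikes with strengths $\Gamma=\operatorname{diag}(\gamma_1\ge\dots\ge\gamma_p)$ and $d_0$ nuisance directions. By their Theorem 3, some constant rate gives vanishing expected risk uniformly over targets exactly when
$$n\gg \frac{\operatorname{tr}\Gamma}{\gamma_p}+\frac{d_0}{\gamma_p^2}.\tag{1}$$
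The trace counts spikes that the label never uses. In their family B, those spikes defeat every constant rate although negative ridge learns. Their bound for varying rates (BM, Appendix H) tends to zero whenever $p\ll n$, so it leaves B undecided. Their lower bounds also concern expected risk, which need not describe typical runs.

There is a reason to expect schedules to help. A large step makes progress in a weak direction in proportion to its size. It also inflates the error in the strong directions, but small steps remove that error geometrically, so the repair time grows only logarithmically. The nuisance directions limit this trade by capping the size of a useful step.

We show that these two effects determine the threshold. For example, take one weak spike and polynomially many, say $k$, spikes that are $\kappa$ times stronger. Put $m=1+d_0/\gamma_p^2$ and let $m\to\infty$. Condition (1) reads $n\gg m+k\kappa$. Some schedule learns exactly when
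$$n\gg m+k\min\{\kappa,\ m\log n\}.\tag{2}$$
In the misfitting range, accurate span predictors need only $n\gg m+k$. Once $\kappa$ is large, the best schedule therefore pays the *product* of two costs that the best span predictor adds.

Theorem 3 gives the threshold for any number of strengths. Its converse rests on Theorem 1, a version of the stability limit $\eta\operatorname{tr}\Gamma\le2$ that applies to arbitrary schedules. Section 4 finds the exact optimum in B and gives a pair of families in which stronger irrelevant spikes help.

Alternating large and small steps across spectral gaps is an established idea (Oymak, 2021), and our schedule uses the recursion of Kelner et al. (2022). The main contribution is the matching converse for each spectrum, together with a single-example analysis of that recursion sharp enough to meet it. Appendix D describes these relationships and the limits of the result.

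## 2 ACCURATE PASSES OBEY THE TRACE LIMIT ON AVERAGE

We use the model of BM. Let $\Sigma=\operatorname{diag}(\lambda_j)=\operatorname{diag}(\Gamma,I_{d_0})$ with $\gamma_p>1$, and let $\beta\in\mathbb R^p$ be a unit target. The independent training pairs and the pass are
$$x_t=\Sigma^{1/2}g_t,\qquad y_t=(\beta,0)^\top g_t,\qquad g_t\sim\mathcal N(0,I_{p+d_0}),$$
$$w_0=0,\qquad w_{t+1}=w_t+\eta_t(y_{t+1}-w_t^\top x_{t+1})x_{t+1},\qquad 0\le t<n.$$

A schedule is *predictable* if each $\eta_t$ is a real number determined by the first $t$ pairs and independent randomness. It may use $\Sigma$ and $\beta$, so it may know the current error exactly. The standardized error $z_t=(\beta,0)-\Sigma^{1/2}w_t$ and the test risk $\mathcal E_t$ satisfy
$$z_{t+1}=z_t-\eta_t(g_{t+1}^\top z_t)\Sigma g_{t+1},\qquad \mathcal E_t=\|z_t\|^2.\tag{3}$$

Define the *tail strength* at spike $j$ by
$$S_j=\sum_{i=j}^p\gamma_i+\frac{d_0}{\gamma_p}.$$
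The right side of (1) is $S_1/\gamma_p$.

**Standing assumption.** We consider a family of problems with $n\to\infty$. The spikes split into consecutive groups $I_1,\dots,I_L$, and strengths within a group differ by a factor of at most $\varrho\le2$. Call $I_L$ the weak group and the others strong. Let $S_{\rm wk}$ be the tail strength at the first spike of $I_L$. For some fixed $\nu\in(0,1]$,
$$|I_\ell|\ge n^\nu\quad(\ell<L),\qquad S_1/\gamma_p\le n^{1/\nu},\qquad S_{\rm wk}/\gamma_p\to\infty.\tag{4}$$

The number of groups is unrestricted, and the weak group may be a single spike. Write $b=\sum_{j\in I_L}\beta_j^2$ for its share of the label variance. Constants $c,C>0$ depend only on $\nu$ and on parameters declared fixed. Finite bounds hold for all sufficiently large $n$, uniformly over schedules and targets.

**Theorem 1 (The trace limit for arbitrary schedules).** *Fix $\delta\in(0,1]$. There is $c\in(0,1]$ with the following property. Let $J$ be a nonempty union of strong groups and put $H_J=\sum_{j\in J}\gamma_j$. For every predictable schedule, target with $b>0$, and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
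$$\sum_{t<n}\sum_{j\in J}\min\{|\eta_t|\gamma_j,\ c\log n\}\le\sum_{t<n}\min\{(2+\delta)\varrho^2,\ 4|\eta_t|H_J\}+\frac{|J|}{2}\log\frac{\mathcal E_n}{\alpha b}.\tag{5}$$

For an accurate pass, the last term is negative. At $\varrho=1$, the time average of $|\eta_t|H_J$ is then at most $2+\delta$, except that each direction counts for no more than $c\log n$ in any one update. Any larger average must come from steps that reach this cap.

### 2.1 HOW ONE UPDATE CHANGES A BLOCK OF ERROR

Fix weights $\omega_j\in[0,1]$ and a number $\gamma$ with $\gamma\ge\lambda_j$ whenever $\omega_j>0$. Define
$$U_t=\sum_j\omega_jz_{t,j}^2,\qquad k=\sum_j\omega_j\frac{\lambda_j^2}{\gamma^2},\qquad a_t=|\eta_t|\gamma,\qquad \xi_t=ka_t^2\frac{\mathcal E_t}{U_t}.$$
Here $k$ is the block's effective dimension. The quantity $\xi_t$ compares the error created by an update with the error already in the block.

**Lemma 2 (One-step growth).** *Fix $\theta\ge1$ and $\sigma\in(0,1)$. There are $\xi_0,c_1,k_0>0$ such that, if $k\ge k_0$ and $U_t>0$,*
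$$\mathbb E\big[(U_t/U_{t+1})^\theta\mid\text{past}\big]\le e^{-\theta\phi_t},\qquad \phi_t=\begin{cases}\sigma\xi_t-2a_t,&\xi_t\le\xi_0,\\ c_1\log(1+\xi_t),&\xi_t>\xi_0.\end{cases}$$

Appendix A proves the lemma. Since $\phi_t$ is determined by the past,
$$(U_0/U_t)^\theta\exp\Big(\theta\sum_{s<t}\phi_s\Big)\quad\text{is a supermartingale starting at one.}\tag{6}$$

**Proof of Theorem 1.** Take $\theta=1$ and $\sigma=2/(2+\delta)$. For each $I_\ell\subseteq J$, let $k_\ell=|I_\ell|$ and $\pi_\ell=k_\ell/|J|$. Apply the lemma to
$$U_\ell=\sum_{j\in I_\ell}z_j^2+\pi_\ell\sum_{j\in I_L}z_j^2,$$
with $\gamma$ the largest strength in $I_\ell$. The second term ensures $U_{\ell,0}\ge\pi_\ell b$ even if the label ignores $I_\ell$. The shares $s_\ell=U_\ell/\mathcal E$ sum to at most one. The effective dimension is at least $k_\ell/\varrho^2$, so $\xi_\ell\ge k_\ell a_\ell^2/(\varrho^2s_\ell)$.

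We claim that at every update
$$k_\ell\phi_\ell\ge2k_\ell\min\{a_\ell,c\log n\}-\min\{4\varrho^2s_\ell/\sigma,\ 4k_\ell a_\ell\}.\tag{7}$$
If $\xi_\ell\le\xi_0$, put $v=k_\ell a_\ell$. Then
$$k_\ell\phi_\ell\ge2v+\Big[\frac{\sigma v^2}{\varrho^2s_\ell}-4v\Big].$$
The bracket is at least $-4v$, and its minimum over $v$ is $-4\varrho^2s_\ell/\sigma$.

If $\xi_\ell>\xi_0$ and $a_\ell\le k_\ell^{-1/4}$, then $\phi_\ell\ge c_1\log(1+\xi_0)\ge2a_\ell$ for large $n$. In the remaining case $\xi_\ell\ge\sqrt{k_\ell}/4$, so (4) gives $\phi_\ell\ge2c\log n$ for a suitable $c$. This proves (7).

Now take the $\pi$-weighted geometric mean of the variables (6) at time $n$. It is at most their weighted arithmetic mean, so its expectation is at most one. Markov's and Jensen's inequalities give, with probability at least $1-\alpha$,
$$\sum_\ell\pi_\ell\sum_{t<n}\phi_{\ell,t}\le\log\frac1\alpha+\sum_\ell\pi_\ell\log\frac{U_{\ell,n}}{\pi_\ell b}\le\log\frac{\mathcal E_n}{\alpha b}.$$
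Multiply by $|J|/2$ and insert (7). Using $\sum_\ell s_\ell\le1$ and $\sum_\ell k_\ell a_\ell\le2|\eta_t|H_J$ gives (5). □

### 2.2 THE NUISANCE CAPS A USEFUL STEP

Apply Lemma 2 with $\sigma=1/2$ and weight one on the weak group and the nuisance coordinates. Let $\gamma$ be the largest weak strength. Then $k\ge\gamma_pS_{\rm wk}/\gamma^2\to\infty$, $\xi_t\ge ka_t^2$, and $ka_t\ge|\eta_t|S_{\rm wk}/2$.

Hence $\phi_t\ge-2a_t$ always, and $\phi_t\ge0$ when $|\eta_t|>8/S_{\rm wk}$. For each fixed $\theta\ge1$, Markov's inequality in (6) gives, with probability at least $1-\alpha$,
$$\mathcal E_n\ge\alpha^{1/\theta}\,b\,e^{-2\varrho\gamma_pP},\qquad P=\sum_{t<n}|\eta_t|\,\mathbf 1\{|\eta_t|\le8/S_{\rm wk}\}.\tag{8}$$
Learning the weak group thus requires $\gamma_pP\to\infty$. Steps larger than $8/S_{\rm wk}$ do not count toward it.

## 3 WHEN DOES A SCHEDULED PASS LEARN? THE CLIFFS DECIDE

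Define
$$G_j=\max\Big\{1,\ \frac{\gamma_j}{S_{j+1}\log n}\Big\}\quad(j<p),\qquad n_\star=\frac{S_1}{\gamma_p\prod_{j<p}G_j}.\tag{9}$$
There is a *cliff* after spike $j$ if $G_j>1$, and $G_j$ is its height. Without cliffs, $n_\star$ is the constant-rate threshold (1). With two strengths, it reduces to (2) up to constants.

**Theorem 3 (Cliffs characterize learning by a schedule).** *Under (4):*

*(a) For every predictable schedule, unit target, and $\alpha\in(0,1)$,*
$$\mathbb P\big\{\mathcal E_n\ge c\,\alpha\,b\,e^{-Cn/n_\star}\big\}\ge1-\alpha.\tag{10}$$

*(b) If $n^{-\nu/2}\le u\le1$ and $n\ge Cn_\star u^{-1}\log(e/u)$, a deterministic nonnegative schedule, chosen from $\Gamma,d_0,n,u$ alone, satisfies*
$$\sup_{\|\beta\|=1}\mathbb E\mathcal E_n\le Cu.\tag{11}$$

*Consequently, the following are equivalent:*

1. *$n/n_\star\to\infty$.*
2. *Some deterministic schedules give vanishing expected risk uniformly over targets.*
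3. *Some predictable schedules give $\mathcal E_n\to0$ in probability at the target $e_p$.*

The equivalence follows by taking $\alpha=1/2$ in (a) and letting $u\to0$ slowly in (b). In particular, watching the error while choosing the rates does not lower the threshold.

**Why no schedule does better.** We may assume $b>0$. The nondecreasing function
$$F(x)=\sum_{t<n}\min\{1,|\eta_t|x\}\le n$$
counts the steps of size at least $1/x$, with partial credit for smaller ones. We use Theorem 1 to follow $F(x)/x$ down the spectrum.

First divide the strong groups into segments. Starting from the first index $i$ of a group, let $i'$ be the last group-starting index with $S_{i'}\ge n^{-\nu}S_i$. If that index is $i$ itself, let $i'$ start the next group instead. The segment is $J=\{i,\dots,i'-1\}$. Begin at $i=1$ and repeat until the weak group is reached. Any two consecutive segments reduce the tail strength by more than $n^\nu$, so there are at most $2\nu^{-2}+1$ segments.

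Each segment satisfies
$$\sum_{j\in J}\min\{\gamma_j/S_{i'},\ \log n\}\ge\frac{H_J}{2S_{i'}G_{i'-1}}.\tag{12}$$
Indeed, if $S_{i'}\ge n^{-\nu}S_i$, then $\gamma_j\le\gamma_i\le2n^{-\nu}S_i\le2S_{i'}$, and no term reaches the cap. Otherwise $J$ is one group. Each term is then at least $\gamma_{i'-1}/(S_{i'}G_{i'-1})$, and $\gamma_{i'-1}\ge\gamma_j/2$.

Apply (5) with $\delta=1$ to every segment, and apply (8) with $\theta=1$. Give each failure probability $\alpha'=\alpha/(2\nu^{-2}+2)$, and work on the event that all of them hold. If $\mathcal E_n>\alpha'b$, the bound in (10) already holds. Otherwise the last term of (5) is nonpositive. Since
$$\min\{|\eta|\gamma_j,c\log n\}\ge c\min\{1,|\eta|S_{i'}\}\min\{\gamma_j/S_{i'},\log n\},$$
equations (5) and (12) give
$$F(S_{i'})\frac{H_J}{S_{i'}}\le CG_{i'-1}F(H_J)\le CG_{i'-1}F(S_i).$$
Add $F(S_{i'})\le F(S_i)$ and use $S_i=H_J+S_{i'}$ to obtain
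$$\frac{F(S_{i'})}{S_{i'}}\le CG_{i'-1}\frac{F(S_i)}{S_i}.$$
Multiplying over the boundedly many segments and using $F(S_1)\le n$ gives $\gamma_pF(S_{\rm wk})/S_{\rm wk}\le Cn/n_\star$. Finally $P\le8F(S_{\rm wk})/S_{\rm wk}$, so (8) proves (10). □

**Why the threshold suffices.** Cut the spectrum at its cliffs and give each block a rate proportional to the inverse of its tail strength. Between consecutive steps at one block's rate, run the entire schedule for the stronger blocks. The resulting length is a product of one trace ratio per block and one logarithm per cliff, which is $n_\star$. The repairs themselves create error in weaker directions. Appendix B bounds that error and proves (11).

## 4 STRONGER IRRELEVANT DIRECTIONS CAN UNBLOCK SGD

Family B of BM is
$$n=M^2,\qquad d_0=M^7,\qquad \Gamma_B=\operatorname{diag}(M^4I_M,M^3),\qquad \beta=(e_1+e_{M+1})/\sqrt2.$$
Their lower bound on expected risk at constant rates tends to $e^{-4}/2$. That number turns out to be the exact optimum over all predictable schedules.

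**Corollary 4 (The best schedule for B).** *In B, every sequence of predictable schedules has*
$$\mathcal E_n\ge\tfrac12e^{-4}-o_{\mathbb P}(1).$$
*A constant rate followed by a short phase at a smaller rate gives $\mathbb E\mathcal E_n\to e^{-4}/2$. If only $d_0$ is changed, within $M^6\ll d_0\le M^7$, some schedule has vanishing risk exactly when $d_0\ll M^7/\log M$.*

**Proof.** Assumption (4) holds with $\nu=1/2$ and $\varrho=1$. Fix small $\alpha,\delta>0$, and choose $\theta$ with $\alpha^{1/\theta}\ge e^{-\delta}$. Because $S_{\rm wk}\ge M^4$, every step counted by $P$ has $|\eta_t|\gamma_1\le8$, which is eventually below the cap in (5). When $\mathcal E_n\le1$, that inequality gives
$$M^5P\le(2+\delta)M^2+\tfrac M2\log(2/\alpha).$$
By (8), $\mathcal E_n\ge\frac12e^{-4-3\delta-o(1)}$ with probability at least $1-2\alpha$. This proves the lower bound, and Appendix C.1 attains it. For the last claim, (9) gives $n_\star\asymp M\min\{M,\ d_0M^{-6}\log M\}$. Apply Theorem 3. □

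So B lies within a logarithmic factor of being learnable, and the quantity that separates it from learnability is the nuisance dimension.

In BM's paired example, strengthening irrelevant spikes prevents learning. With schedules it can have the opposite effect. Define families C and D by
$$n=M^3,\qquad d_0=M^{11},\qquad \beta=(e_1+e_{2M+1})/\sqrt2,$$
$$\Gamma_C=\operatorname{diag}(M^7I_M,\ M^6I_M,\ M^5),\qquad \Gamma_D=\operatorname{diag}(M^7I_{2M},\ M^5).\tag{13}$$
Thus D is obtained from C by strengthening $M$ directions that the label does not use.

Both families satisfy $p\ll n\ll d_0$ and $d_0/\gamma_p^2\ll n\ll d_0/\gamma_1$. In this range, Theorem 1 of BM gives best-span risk $(1+o_{\mathbb P}(1))(d_0/n)\|\Gamma^{-1}\beta\|^2$, which is asymptotic to $1/(2M^2)$ in both. It also shows that span predictors with vanishing risk have diverging training loss.

**Corollary 5 (The stronger spectrum is the easier one).** *In C, every predictable schedule has $\mathcal E_n\ge c$ with probability at least $1/2$. In D, a deterministic schedule has $\mathbb E\mathcal E_n=O(M^{-1/2})$. No predictable schedule whose magnitudes are first nondecreasing and then nonincreasing has vanishing risk in probability in D.*

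**Proof.** Take $\nu=1/3$. Family C has no cliff, so $n_\star=M^3+M^2+M+1$ and (10) applies. Family D has one cliff, and $n_\star\sim6M^2\log M$. Apply (11) with $u=M^{-1/2}$. Appendix C.2 proves the last claim. □

The middle group in C fills the gap that a schedule needs. Raising it to the top roughly doubles the trace but opens a cliff of height about $M/\log n$.

## GUIDE TO THE PROOFS

| Conclusion | Remaining step | Where |
|---|---|---|
| Theorem 1 and Theorem 3(a) | Lemma 2 | Appendix A |
| Theorem 3(b) | The nested schedule and its risk | Appendix B |
| Corollary 4 | Attaining $e^{-4}/2$ | Appendix C.1 |
| Corollary 5 | Failure of warm-up followed by decay | Appendix C.2 |

## A THE ONE-STEP BOUND

Condition on the past and drop the time index. The case $\eta=0$ is immediate. With $\Omega=\operatorname{diag}(\omega_j)$, put
$$f=\Omega^{1/2}z/\sqrt U,\qquad v=\Omega^{1/2}\Sigma g/\gamma,\qquad \zeta=\operatorname{sign}(\eta)\,g^\top z/\sqrt{\mathcal E}.$$
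Then $f$ is a unit vector and $(\zeta,v)$ is jointly Gaussian. The variable $\zeta$ is standard, and the covariance of $v$ is at most $I$ with trace $k$. By (3),
$$Z:=U^+/U=\big\|f-\sqrt{\xi/k}\,\zeta v\big\|^2.$$

**The update is rarely aligned with the error.** Let $v_\perp$ be the part of $v$ orthogonal to $f$, and let $\chi=\|v_\perp\|^2/\|v\|^2$. Projecting orthogonally to $v$, and separately to $f$, gives
$$Z\ge\chi\max\{1,\ \xi\zeta^2\|v\|^2/k\}.\tag{A.1}$$
The covariance eigenvalues $\mu_i$ of $v_\perp$ lie in $[0,1]$ and sum to at least $k-1$. Thus, for $s\ge0$,
$$\mathbb Ee^{-s\|v_\perp\|^2}=\prod_i(1+2s\mu_i)^{-1/2}\le(1+2s)^{-(k-1)/2}.$$
Integrating against $s^{q-1}$ gives $\mathbb E\|v_\perp\|^{-2q}\le C_qk^{-q}$ for fixed $q\ge1$ and large $k$. Also $\mathbb E\|v\|^{2q}\le C_qk^q$. Hence $1/\chi$ and $k/\|v\|^2$ have bounded moments of any fixed order once $k$ is large.

**Small $\xi$.** We have $\mathbb E[\sqrt{\xi/k}\,\zeta f^\top v]=\eta\sum_j\omega_j\lambda_jz_j^2/U\le a$. Gaussian fourth moments give $\mathbb E[\zeta^2\|v\|^2]\ge k$. Therefore $\mathbb E(Z-1)\ge\xi-2a$. Hölder's inequality gives $\|Z-1\|_{L^4}^2\le C(\xi/k+\xi^2)$. Since $\min\{1,Z\}\ge\chi$, Taylor's theorem yields
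$$\mathbb EZ^{-\theta}\le1-\theta\,\mathbb E(Z-1)+C\,\mathbb E[(Z-1)^2\chi^{-\theta-2}]\le1-\theta(\xi-2a)+C(\xi/k+\xi^2).$$
For $\xi_0$ small and $k_0$ large, this is at most $e^{-\theta(\sigma\xi-2a)}$ whenever $\xi\le\xi_0$.

**Large $\xi$.** Use $\max\{1,x\}^{-\theta}\le x^{-1/4}$ in (A.1). Since $\mathbb E|\zeta|^{-3/4}<\infty$, Hölder's inequality gives
$$\mathbb EZ^{-\theta}\le\xi^{-1/4}\,\mathbb E\big[\chi^{-\theta}|\zeta|^{-1/2}(k/\|v\|^2)^{1/4}\big]\le C\xi^{-1/4}.$$
This is at most $(1+\xi)^{-1/8}$ beyond some constant $\xi_1>\xi_0$.

**Intermediate $\xi$.** Suppose $\xi_0<\xi\le\xi_1$. Since $\operatorname{Var}\|v\|^2\le2k$, we have $\|Z-1-\xi\zeta^2\|_{L^2}\le C/\sqrt k$. Moreover,
$$|Z^{-\theta}-(1+\xi\zeta^2)^{-\theta}|\le\theta\chi^{-\theta-1}|Z-1-\xi\zeta^2|.$$
Thus $\mathbb EZ^{-\theta}\le\mathbb E(1+\xi_0\zeta^2)^{-\theta}+C/\sqrt k$, which is at most a constant below one for large $k$. A sufficiently small $c_1$ covers both this range and the previous one. □

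## B THE NESTED SCHEDULE

For deterministic rates, let $T_j=\mathbb Ez_j^2$ and $R=\sum_jT_j$. Gaussian fourth moments in (3) give the standard recurrence (Bordelon & Pehlevan, 2022)
$$T_j^+=(1-2\eta\lambda_j+2\eta^2\lambda_j^2)T_j+\eta^2\lambda_j^2R\le e^{-2\eta\lambda_j}T_j+3\lambda_j^2\eta^2R.\tag{B.1}$$
Call $\eta^2R$ the *charge* of the update. A sequence of nonnegative rates with sum $\tau$ and total charge $Q$ satisfies
$$T_j^{\rm end}\le e^{-2\tau\lambda_j}T_j^{\rm start}+3\lambda_j^2Q.\tag{B.2}$$

### B.1 ONE RATE FOR EACH BLOCK

Once $\log n\ge2$, no cliff lies inside a group. Cut after each cliff to obtain blocks $J_1,\dots,J_r$. Let $H_i$ be the tail strength at the first spike of $J_i$, and let $\underline\gamma_i$ be the weakest strength in $J_i$. For $i<r$,
$$H_i\ge n^\nu\underline\gamma_i,\qquad \underline\gamma_i>H_{i+1}\log n.\tag{B.3}$$
Hence $r\le1+\nu^{-2}$. Definition (9) becomes $n_\star=(\log n)^{r-1}\prod_{i\le r}H_i/\underline\gamma_i$.

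Put $\varepsilon=1/(4r10^r)$. Choose rates $h_i$ and counts $N_i$ as follows, where $\mu_i=h_i\underline\gamma_i\le\varepsilon$:
$$h_i=\frac{\varepsilon}{H_i},\quad N_i=\Big\lceil\frac{2\log n}{\nu\mu_i}\Big\rceil\quad(i<r),\qquad h_r=\frac{\varepsilon u}{H_r},\quad N_r=\Big\lceil\frac{\log(1/u)}{\mu_r}\Big\rceil.$$
Let $\mathsf W_0$ be the empty sequence. Let $\mathsf W_i$ consist of $N_i$ copies of $(\mathsf W_{i-1},h_i)$ followed by $\mathsf W_{i-1}$. The schedule is $\mathsf W_r$, padded with zero rates. It fits in the pass because
$$\prod_{i\le r}(N_i+1)\le Cn_\star u^{-1}\log(e/u).$$

Let $K_i$ be the sum of $\lambda_j^2$ over all coordinates after $J_i$, including the nuisance. For $i<r$ and large $n$,
$$(N_i+1)h_i^2\le h_{i+1}^2,\qquad h_{i+1}^2K_i\le\varepsilon,\qquad h_{i+1}^2e^{-\mu_iN_i}\le h_i^2.\tag{B.4}$$
The first inequality follows from (B.3) and $u^2\ge n^{-\nu}$:
$$(N_i+1)h_i^2\le\frac{3\varepsilon\log n}{\nu H_i\underline\gamma_i}\le\frac{3\varepsilon n^{-\nu}}{\nu H_{i+1}^2\log n}\le\frac{\varepsilon^2u^2}{H_{i+1}^2}.$$
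The second uses $K_i\le H_{i+1}^2$, and the third uses $h_{i+1}/h_i\le n^{1/\nu}$. We also have
$$(N_i+1)h_i^2K_i\le\varepsilon\qquad(i\le r).\tag{B.5}$$
For $i<r$ this follows from (B.4). For $i=r$, use $K_r=d_0$ and $h_rd_0/\gamma_p\le\varepsilon u$ to bound the left side by $(\log(1/u)+2\varepsilon)\varepsilon u$.

### B.2 EACH LEVEL OF REPAIR COSTS A CONSTANT FACTOR IN CHARGE

Set $v_j^{(i)}=h_l/\lambda_j$ if $j\in J_l$ with $l<i$, and $v_j^{(i)}=h_i^2$ otherwise. We prove by induction that, from any nonnegative state $(T_j)$,
$$\text{the charge of }(\mathsf W_{i-1},h_i)\text{ is at most }10^{i-1}\sum_jv_j^{(i)}T_j.\tag{B.6}$$
This is an equality at $i=1$. Assume it at $i$, and abbreviate $A=10^{i-1}$, $v_j=v_j^{(i)}$, $N=N_i$, and $\mu=\mu_i$.

Run $(\mathsf W_{i-1},h_i)$ for $N+1$ rounds, with charges $Q_0,\dots,Q_N$ and total charge $Q$. Call the coordinates in $J_1\cup\dots\cup J_i$ fast and the others slow. Put $\tau_j=h_i\lambda_j$ on $J_i$ and $\tau_j=1$ on earlier blocks, so that $\mu\le\tau_j\le1$. Each round contains at least $N_l\ge1/\mu_l$ steps at rate $h_l$ for every $l<i$. By (B.2), at the start of round $s$ a fast coordinate satisfies
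$$T_j^{(s)}\le e^{-2\tau_js}T_j+3\lambda_j^2\sum_{s'<s}e^{-2\tau_j(s-1-s')}Q_{s'}.\tag{B.7}$$

In terms of the initial state, define
$$X=\sum_{\rm fast}\frac{v_j}{\tau_j}T_j,\qquad X'=\sum_{\rm fast}v_jT_j\le X,\qquad Y=\sum_{\rm slow}T_j.$$
The slow error never exceeds $Y+3K_iQ$. On each $J_l$ with $l\le i$ we have $v_j/\tau_j=h_l/\lambda_j$, and therefore
$$\sum_{\rm fast}\frac{v_j\lambda_j^2}{\tau_j}\le\sum_{l\le i}h_lH_l\le r\varepsilon\le\frac1{40A}.\tag{B.8}$$

**Total charge.** Insert (B.7) into (B.6) and sum over rounds. Use $\sum_{s\ge0}e^{-\tau s}\le2/\tau$ for $\tau\le1$, together with (B.5) and (B.8). This gives $Q\le2AX+A(N+1)h_i^2Y+9Ar\varepsilon Q$, so
$$Q\le4AX+2A(N+1)h_i^2Y.\tag{B.9}$$

**Charge of each round.** We next show that
$$Q_s\le D_s:=2AX'e^{-\mu s}+2Ah_i^2(Y+3K_iQ).\tag{B.10}$$
In (B.6), the initial fast error and the slow error together contribute at most $D_s/2$. Suppose (B.10) holds for earlier rounds. Then $Q_{s'}\le e^{\mu(s-s')}D_s$, and
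$$\sum_{s'<s}e^{-2\tau_j(s-1-s')}e^{\mu(s-s')}\le6/\tau_j.$$
By (B.8), the remaining contribution is at most $18Ar\varepsilon D_s\le D_s/2$. This proves (B.10).

**The next level.** If $i<r$, the sequence $(\mathsf W_i,h_{i+1})$ differs from these $N+1$ rounds only in its last rate. By (B.4), (B.9), and (B.10), its charge is at most
$$Q+\frac{h_{i+1}^2}{h_i^2}Q_N\le2Q+2A(X+h_{i+1}^2Y)\le10A(X+h_{i+1}^2Y).$$
This is (B.6) at level $i+1$.

**The final risk.** At $i=r$, start from $T_j=\beta_j^2$ on the spikes and zero on the nuisance, so $Y=0$. For $j\in J_l$ with $l<r$, (B.4) gives $v_j\le h_l^2/\mu_l\le N_lh_l^2\le h_r^2$. Hence $X'\le h_r^2$ and $X\le X'/\mu_r\le h_r/\gamma_p$.

The last update of round $N_r$ has charge $h_r^2$ times the expected risk after $\mathsf W_r$. Equations (B.9) and (B.10) therefore give
$$\mathbb E\mathcal E_n\le2Ae^{-\mu_rN_r}+24A^2\frac{h_rd_0}{\gamma_p}\le3Au.$$
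This proves (11) for every unit target. □

## C COMPLETING THE EXAMPLES

### C.1 TWO RATES ATTAIN THE FLOOR IN B

Fix $s\in(0,2)$. Use the rate $sM^{-5}$, except for the last $\lceil M^{7/4}\rceil$ updates, which use $M^{-11/2}$. Let $T$ and $N$ be the expected signal and nuisance errors, and let $Q$ be the total charge. Following BM, put $V=\sum_{j\le p}T_j/\gamma_j$. By (B.1), for large $M$,
$$V^+-V\le-2\eta T+\eta^2(\operatorname{tr}\Gamma+2\gamma_1)(T+N)\le-c\eta T+2\eta N.$$

We have $V_0\le M^{-3}$, $\sum_t\eta_t\le2M^{-3}$, and $N\le3M^7Q$ throughout. Summing gives $\sum_t\eta_tR_t\le CM^{-3}(1+M^7Q)$. Thus $Q\le CM^{-8}(1+M^7Q)$, and so $Q=O(M^{-8})$.

By (B.2), the nuisance error stays $O(1/M)$ and the strong-group error $T_{\rm str}$ stays $O(M)$. The weak error stays below $1/2+o(1)$ and ends below $\frac12e^{-2s}+o(1)$. In the final phase, (B.1) with $a=M^{-3/2}$ gives $T_{\rm str}^+\le(1-a)T_{\rm str}+Ma^2$. The strong error therefore ends below $CMe^{-M^{1/4}}+M^{-1/2}$. Letting $s\uparrow2$ sufficiently slowly gives $\limsup\mathbb E\mathcal E_n\le e^{-4}/2$, which matches the lower bound. □

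### C.2 ONE RISE AND FALL CANNOT LEARN D

Suppose such a schedule has $\mathcal E_n\to0$ in probability. The times with $|\eta_t|\ge4M^{-8}$ form an interval $[t_1,t_2)$ between stopping times, with $t_1=t_2=n$ if there are none. All other steps contribute at most $4$ to $\gamma_p\sum_t|\eta_t|$.

Applying (8) to the schedule stopped at $t_1$ gives $1/\mathcal E_{t_1}=O_{\mathbb P}(1)$. Applying it to the whole schedule shows that the part $P'$ of $P$ coming from $[t_1,t_2)$ satisfies $\gamma_pP'\to\infty$ in probability.

Use Lemma 2 with all weights one, $\gamma=M^7$, $\theta=1$, and $\sigma=1/2$. Here $k\ge2M$, so $ka_t\ge8$ on the interval. Then $\phi_t\ge2\min\{a_t,1\}$. This is immediate when $\xi_t\le\xi_0$, and otherwise follows as in the proof of (7). A step counted by $P'$ has $a_t\le8M$, so
$$\sum_{t_1\le t<t_2}\phi_t\ge M\gamma_pP'/4.$$
Optional stopping in (6) now gives $\mathcal E_{t_2}\ge e^M$ with probability tending to one.

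Write $w_n=\mathbf X\mathbf c$, where $\mathbf X$ has the inputs as columns and $\mathbf c$ lists the update coefficients. A single pass never revises a coefficient, so
$$\sqrt{\mathcal E_{t_2}}\le1+\|\Sigma^{1/2}\mathbf X\|_F\|\mathbf c\|.$$
Since $\mathbb E\|\Sigma^{1/2}\mathbf X\|_F^2=n\operatorname{tr}\Sigma^2$ is polynomial in $M$, we get $\|\mathbf c\|\to\infty$ in probability. The nuisance block of $\mathbf X$ has smallest singular value at least $\sqrt{d_0}-\sqrt n-s$ with probability at least $1-e^{-s^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Hence $\mathcal E_n\ge\|\mathbf c\|^2$ with probability tending to one, a contradiction. □

## D RELATIONS TO STEP-SIZE RESULTS

**Large and nested steps.** Oymak (2021) showed that an occasional unstable step gives gradient descent logarithmic dependence on the gap in a two-cluster spectrum. Kelner et al. (2022) introduced a recursion for several scales, including a stochastic least-squares version whose cost multiplies across scales. Related self-similar schedules appear in Agarwal et al. (2021) and Altschuler & Parrilo (2025). Appendix B uses one example per update and identifies each block's cost as its tail strength divided by its weakest spike. The ambient dimension enters only through $d_0/\gamma_p^2$, which permits $n\ll d_0$.

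**Lower bounds for schedules.** Ge et al. (2019) and Wu et al. (2022) analyze decaying schedules for least squares, and Colomban et al. (2026) compute schedule asymptotics for discretely distributed features. Grimmer & Shen (2026) give worst-case results for smooth convex problems. Theorem 3 instead fixes the Gaussian instance and ranges over all predictable rates.

The closest converse is BM's Appendix H, which bounds the largest decrease of a block's expected error in one update. Lemma 2 keeps its block viewpoint and effective dimension, and also records the growth forced by large steps. Negative powers of a norm are a classical tool for proving transience (Lamperti, 1960). Here they yield bounds on typical runs, which can differ greatly from mean-square behavior (Nascimento & Sayed, 2000).

**What remains outside the result.** The characterization assumes (4), so it does not cover isolated strong spikes. Bounds (10) and (11) have the same threshold but different dependence on the desired accuracy, and the constants in Theorem 3 are not optimized. The converse concerns the final iterate of single-example SGD. It does not cover momentum, minibatches, iterate averaging, or rates that inspect the current example.
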